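# Tight Quantifier Bounds for Learnable First-Order Approximations of a Determination

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahadevan and Tadepalli showed that Russell's second-order determination $\succ_R$ supports polynomial-time learning, while its first-order approximation $\succ_\subseteq$ can require exponentially many examples. This paper determines how many quantifiers *any* first-order approximation needs to avoid that failure. We consider all prenex sentences, over the two predicates of the determination and equality, that are implied by $\succ_R$. Suppose there are $2^n$ individuals, the determined attribute has polynomially many values, and the determining attribute has $c$ values, where $n^\gamma\le c\le n^{2-\gamma}$ for a constant $\gamma>0$. For the quantifier patterns $\forall\exists$ and $\exists\forall\exists$, feasible learning is attainable exactly when $\Omega(\sqrt c)$ quantifiers are allowed. For the patterns $\forall$ and $\exists\forall$, the least number is $(1+o(1))c$. For $\forall\exists\forall$, four suffice. Each of these thresholds is attained by a polynomial-time algorithm, and the lower bounds use no complexity assumptions.

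**Keywords:** Determinations, PAC Learning, Prior Knowledge, Quantifier Alternation, Cover-Free Families.

## 1 Introduction

A learner's prior knowledge is often a simplified consequence of what is true of its domain. Such a simplification is logically safe, but it may discard the very part of the knowledge that made learning feasible.

Mahadevan and Tadepalli found a striking instance of this in their analysis of determinations [Mahadevan and Tadepalli, 1994]. The determination $\succ_R$ says that each nationality has a set of official languages, and that people speak exactly the official languages of their nationalities. Its definition is second-order. Russell proposed a first-order approximation $\succ_\subseteq$, which says that anyone who holds all of your nationalities speaks all of your languages [Russell, 1986]. With $c$ nationalities and $l$ languages, $\succ_R$ is learnable from $O(cl)$ examples, whereas $\succ_\subseteq$ can require exponentially many in $c$ (their Theorems 7 and 8).

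That lower bound concerns one sentence, and leaves open whether a better one could have been chosen. This paper answers the question for every pattern of quantifier alternation. The sentence $\succ_\subseteq$ has the pattern $\forall\exists$. We show that it can be repaired within this pattern using about $\sqrt{2c}$ quantifiers, and that $O(cl)$ examples and polynomial time then suffice. Our main result is that no repair with $o(\sqrt c)$ quantifiers exists, even with an additional leading block of existential quantifiers, when $c$ is in the range given in the abstract.

The analysis rests on cover-free families, introduced in [Kautz and Singleton, 1964]. Their size is bounded in [D'yachkov and Rykov, 1982, Erdős *et al.*, 1985, Ruszinkó, 1994, Füredi, 1996], with recent advances in [Huang and Liu, 2026, Hu and Zhang, 2026]. We prove no new bound on these families. We show that they govern the sample complexity of the best approximation with a given number of quantifiers.

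It is well known that extra alternations add expressive power on finite structures [Chandra and Harel, 1982]. However, showing that a sentence cannot *define* $\succ_R$ is not enough here, since a weaker sentence may still support learning. We must show that it admits every labeling of a large set of individuals. Our proof combines matching arguments in the style of [Ehrenfeucht, 1961] with the device of fixing a popular witness, familiar from circuit lower bounds [Håstad *et al.*, 1995].

Section 2 explains the ideas informally, and Section 3 sets up the model. Section 4 presents the results, and Sections 5 and 6 discuss them. The analysis of the learning algorithm is in the appendix.

## 2 Informal Overview of the Approach

Suppose Ana speaks Portuguese. According to $\succ_R$, she holds a nationality that no non-speaker holds. According to $\succ_\subseteq$, for each non-speaker she holds a nationality that this person lacks. The two statements differ in the order of two quantifiers.

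An intermediate statement compares Ana with $r$ non-speakers at once, and says that she holds a nationality that all $r$ of them lack. This tells the learner nothing about a population in which nobody's nationalities are covered by those of $r$ other people. Such populations can be superpolynomially large when $r=o(\sqrt c)$. Any $r+1$ of their members, taken alone, are consistent with $\succ_R$, whichever of them speak Portuguese. Hence no short $\forall\exists$ consequence of $\succ_R$ can constrain them.

A leading existential block defeats this argument, because different small groups may satisfy the sentence with different witnesses. We therefore start from a large collection of worlds that obey $\succ_R$, and find many that share one witness. To each of these we add speakers who hold no nationality in which the language is official. Whenever the sentence inspects such a speaker, one of her nationalities can pass for an official one. The resulting worlds satisfy the sentence and realize every labeling of a large set.

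## 3 The PAC Learning Model

### 3.1 Preliminaries

Let $I=\{0,1\}^n$, $N$ and $L$ be the sets of individuals, nationalities and languages. We assume that $|N|=c\ge1$ and $|L|=l\ge1$ are bounded by polynomials in $n$, and that $n$ is large enough that $c,l\le 2^n$.

A *world* consists of relations $P\subseteq I\times N$ and $Q\subseteq I\times L$. We write $P_x$ and $Q_x$ for the nationalities and languages of $x$. A world satisfies $\succ_R$ if

$$\exists R\ \forall x,z\ \big[Q(x,z)\Leftrightarrow\exists y\,[P(x,y)\wedge R(y,z)]\big].$$

Our sentences are first-order and in prenex form. They use only $P$, $Q$ and equality, and each variable ranges over one of $I$, $N$ and $L$. Each quantified variable counts as one quantifier. A sentence has *pattern* $\exists\forall\exists$ if it is of the form $\exists\bar a\,\forall\bar b\,\exists\bar e\,\psi$, with $\psi$ quantifier-free. Blocks may be empty, and other patterns are defined similarly.

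**Definition 1** *A sentence is an* **approximation** *if it holds in every world on $I,N,L$ that satisfies $\succ_R$.*

An approximation may depend arbitrarily on $n$, and its quantifier-free part may have any length.

### 3.2 PAC Learning

The learner knows a sentence $\varphi$. It receives examples $(\langle x,P_x\rangle,Q_x)$ from an unknown world satisfying $\varphi$, with $x$ drawn from an unknown distribution. With probability at least $1-\delta$, it must output a function that predicts $Q_x$ from $\langle x,P_x\rangle$ with error probability at most $\epsilon$.

**Definition 2** *Let $m(\varphi)$ be the least number of examples that suffices for $\epsilon=\delta=1/10$. A sequence of sentences is* **feasibly learnable** *if a number of examples polynomial in $n$, $1/\epsilon$ and $1/\delta$ suffices. It is* **polynomial-time learnable** *if learning and prediction also take polynomial time.*

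In our lower bounds every individual has a *sign*. Positive individuals speak all languages, and negative individuals speak none. We say that $\varphi$ *shatters* a set of individuals if every assignment of signs to them occurs in a world satisfying $\varphi$, with the same $P$ in all these worlds. Our lower bounds therefore hold even if the learner is given $P$.

**Lemma 1** *If $\varphi$ shatters $d$ individuals, then $m(\varphi)\ge d/2$.*

**Proof:** Use the uniform distribution on these individuals, with independent random signs. After at most $d/2$ examples, at least half of them are unseen, so the expected error is at least $1/4$. A successful learner has expected error at most $1/5$. •

It is convenient to use auxiliary worlds with fewer than $2^n$ individuals, but at least one. Two individuals are *twins* if they have the same nationalities and languages. A world is *$k$-fold* if every class of twins has at least $k$ members. Two tuples *match* if they satisfy the same atomic formulas, including equalities.

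**Lemma 2** *Adding twins to a $k$-fold world does not change the truth of any sentence with at most $k$ quantifiers.*

**Proof:** Consider partial assignments in the two worlds that use the same nationalities and languages, and use individuals from corresponding twin classes with the same equalities. While fewer than $k$ variables are assigned, any extension in one world can be copied in the other. Complete assignments match, so the claim follows by induction on the prefix. •

Thus an approximation with at most $k$ quantifiers also holds in every smaller $k$-fold world satisfying $\succ_R$. Shattering may likewise be demonstrated in smaller $k$-fold worlds.

### 3.3 Cover-Free Families

**Definition 3** *A family of nonempty sets is* **$r$-cover-free** *if no member is contained in the union of at most $r$ others. The largest size of such a family on $c$ points is $T_r(c)$.*

**Theorem 1 (Kautz and Singleton)** *For every prime $q$, $T_r(q^2)\ge q^{\lceil q/r\rceil}$.*

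The family consists of the graphs of the polynomials of degree less than $\lceil q/r\rceil$ over the field with $q$ elements. Each graph has $q$ points, and two graphs share fewer than $q/r$.

## 4 Learnability Results

### 4.1 Learnable Approximations

We begin by observing that the second-order quantifier in $\succ_R$ can be eliminated. This is implicit in the algorithm that Mahadevan and Tadepalli give for their Theorem 7.

**Theorem 2** *The determination $\succ_R$ is equivalent to the sentence*

$$\forall x\,\forall z\,\exists y\,\forall w\ \big[Q(x,z)\Rightarrow [P(x,y)\wedge(P(w,y)\Rightarrow Q(w,z))]\big],$$

*which is therefore polynomial-time learnable.*

**Proof:** If $\succ_R$ and $Q(x,z)$ hold, choose $y$ with $P(x,y)\wedge R(y,z)$. Conversely, given the sentence, let $R(y,z)$ hold when every holder of $y$ speaks $z$. •

The intermediate statement of Section 2 is the following.

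**Definition 4** *For $r\ge1$, the determination $\succ_\subseteq^r$ is the sentence*

$$\forall x,w_1,\ldots,w_r,z\ \exists y\ \Big[\Big(Q(x,z)\wedge\bigwedge_i\neg Q(w_i,z)\Big)\Rightarrow\Big(P(x,y)\wedge\bigwedge_i\neg P(w_i,y)\Big)\Big].$$

This is a $\forall\exists$ approximation with $r+3$ quantifiers, and $\succ_\subseteq^1$ is $\succ_\subseteq$. Its worlds need not have official languages. The next lemma shows that they nevertheless have a simple description. We identify sets with their indicator vectors.

**Lemma 3** *Let $\mathcal A$ and $\mathcal B$ be families of subsets of a $c$-element set. Suppose no member of $\mathcal A$ is contained in a union of $r$ members of $\mathcal B$, repetitions allowed. Then some real polynomial of degree at most $\lceil 2c/r^2\rceil$ is positive on $\mathcal A$ and negative on $\mathcal B$. In particular, $T_r(c)\le c+1$ when $r^2\ge2c$.*

**Theorem 3** *Let $t=\lceil2c/r^2\rceil$ and $s=\sum_{i\le t}\binom ci$.*

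*(i) $m(\succ_\subseteq^r)\le100\,l\,T_r(c)$.*

*(ii) The determination $\succ_\subseteq^r$ can be learned from $O\big(\frac1\epsilon(ls+\ln\frac1\delta)\big)$ examples, in time polynomial in $n$, $s$, $1/\epsilon$ and $\ln(1/\delta)$.*

Both proofs are in the appendix. For $r=\lceil\sqrt{2c}\rceil$ we have $s=c+1$. This recovers, up to a constant factor, the sample bound that Mahadevan and Tadepalli obtain from the full strength of $\succ_R$.

### 4.2 Results on $\forall\exists$ and $\exists\forall\exists$ Approximations

We first treat the easier pattern.

**Theorem 4** *Every $\forall\exists$ approximation $\varphi$ with at most $k$ quantifiers satisfies*

$$m(\varphi)\ge\tfrac12\min\{T_k(c),\lfloor2^n/k\rfloor\}.$$

**Proof:** Take a $k$-cover-free family whose size is the stated minimum. Create $k$ twins for each member, and give the members arbitrary signs. By Lemmas 1 and 2, it suffices to show that $\varphi=\forall\bar b\,\exists\bar e\,\psi$ holds in this world.

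Given $\bar b$, keep only the twin classes that it meets, or any one class if it meets none. Each of the at most $k$ remaining sets has a nationality outside all the others. Make every language official in these nationalities for the positive sets, and nowhere else. This shows that the smaller world satisfies $\succ_R$, and hence $\varphi$. The tuple $\bar e$ that it provides also works in the original world. •

We now come to the main lower bound.

**Theorem 5** *Suppose $16k^2\le c$ and $8k\log_2(c+1)\le n$. Let*

$$h=\min\{T_{7k}(\lfloor c/2\rfloor),\ \lfloor2^{n/2}\rfloor\}.$$

*If $h\ge6nk+2c$, then every $\exists\forall\exists$ approximation $\varphi$ with at most $k$ quantifiers satisfies $m(\varphi)\ge h/20$.*

**Proof:** Write $\varphi=\exists\bar a\,\forall\bar b\,\exists\bar e\,\psi$. Partition $N$ into $Z$, $Y$ and $D$, with $|Z|=\lfloor c/2\rfloor$ and $|Y|,|D|\ge4k^2$. The nationalities in $Y$ will have official languages, and those in $D$ will serve as spares. Fix a $7k$-cover-free family $\mathcal H$ of $h$ subsets of $Z$.

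**Step 1: Worlds that satisfy $\succ_R$.** We use two kinds of sets of nationalities.

- A *variant* of $H\in\mathcal H$ is a set $A\subseteq H\cup D$ with $|A\triangle H|\le k$.
- An *anchored* set is a set $A$ that meets $Y$ and has $|A\triangle H|\le3k$ for some $H\in\mathcal H\cup\{\emptyset\}$. It is *small* if $|A|\le3k$.

Including a set $A$ in a world means including $k$ twins $(A,1),\ldots,(A,k)$ who hold exactly the nationalities in $A$. The number of individuals arising from both kinds of sets is at most

$$k(h+1)(c+1)^{3k}\le h(c+1)^{4k}\le2^n.$$

For each $S\subseteq\mathcal H$, let $M_S$ include every anchored set as positive, and every variant of a member of $S$ as negative. This world satisfies $\succ_R$ with $R=Y\times L$. Hence it satisfies $\varphi$. For each $S$, fix a tuple $\bar a=\bar a_S$ that witnesses the first block.

**Step 2: The witness spoils few members.** A tuple *touches* a nationality if it contains that nationality or an individual who holds it. Each entry of a tuple touches at most $3k$ nationalities outside some one member of $\mathcal H$. In particular, it touches at most $3k$ in $Y\cup D$.

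Let $X$ be the set of nationalities touched by $\bar a$. Call $H\in\mathcal H$ *spoiled* if it is covered by $X$, at most $k$ other members of $\mathcal H$, and at most $2k$ further points. We claim that at most $c$ members are spoiled.

The set $X$ is covered by at most $k$ members of $\mathcal H$ and a set $X_0$ of at most $3k^2$ points. Put those members aside. Also put aside the at most $c/2$ members that have a point lying in no other member.

Let $H$ be a remaining spoiled member. Each of its points lies in another member, so $H\setminus X_0$ is covered by at most $k+k+2k=4k$ other members. Since $\mathcal H$ is $7k$-cover-free, $H\cap X_0$ cannot be covered by $3k$ or fewer others. These sets $H\cap X_0$ are therefore distinct, and form a $3k$-cover-free family on at most $3k^2$ points. By Lemma 3 there are at most $3k^2+1$ of them. The total is at most $k+c/2+3k^2+1\le c$, as claimed.

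**Step 3: Adding unexplained speakers.** Let $M'_S$ include the following sets:

- the variants of members of $S$, as negative;
- the small anchored sets, and the anchored sets $P_x$ with $x$ in $\bar a$, as positive;
- the variants of unspoiled members outside $S$, as positive.

Call individuals of the last kind *new*. The signs are well defined. Indeed, variants avoid $Y$. Also, if a variant $A$ of $H$ were a variant of another member $H'$, then $H\subseteq H'\cup(H\setminus A)$, and $H$ would be spoiled.

The world $M'_S$ contains $\bar a$. We show that it satisfies $\varphi$ with this witness. Let $\bar b'$ be any assignment to the universal block in $M'_S$. We will move it into $M_S$, obtain a response there, and move the response back.

**Step 4: Moving $\bar b'$ into $M_S$.** Consider a new individual in $\bar b'$, whose set $A$ is a variant of an unspoiled $H\notin S$. Choose a nationality $u\in A\cap H$ that is not in $X$, is not an entry of $\bar b'$, and is not held by a negative individual of $\bar b'$. If there were no such $u$, then $H$ would be covered by $X$, at most $k$ members of $S$, the at most $k$ points of $H\setminus A$, and at most $k$ entries of $\bar b'$. This is impossible because $H$ is unspoiled.

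Let $U$ be the set of nationalities chosen for the new individuals, so that $|U|\le k$. Choose distinct $y_u\in Y$, for $u\in U$, that are untouched by $\bar a\bar b'$. There are enough, since at most $3k^2$ points of $Y$ are touched.

Let $\tau$ exchange each $u$ with $y_u$, and fix all other nationalities and all languages. Extend it to individuals by $\tau(A,i)=(\tau A,i)$. Then $\tau$ fixes $\bar a$ and the nationality entries of $\bar b'$. Put $\bar b=\tau\bar b'$. Each individual of $\bar b'$ is sent to an individual of $M_S$ of the same sign:

- A negative individual is fixed, and so is a twin of an individual of $\bar a$.
- A small anchored set keeps its size and its points in $Y$, so it remains anchored.
- The set of a new individual acquires some $y_u$ and changes in at most $2k$ places, so it becomes anchored.

Hence $\bar b$ lies in $M_S$, and there is a tuple $\bar e$ in $M_S$ for which $\psi(\bar a,\bar b,\bar e)$ holds.

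**Step 5: Moving $\bar e$ back.** Let $W$ be the set of nationality entries of $\bar a\bar b\bar e$. Choose distinct spares $d_u\in D\setminus W$, for $u\in U$, that are untouched by $\bar a\bar b'$. Again at most $3k^2$ points are excluded, since the three blocks have at most $k$ entries in all. Define $\pi:W\to N$ by

$$\pi(v)=\begin{cases}u&\text{if }v=y_u\text{ for some }u\in U,\\ d_v&\text{if }v\in U,\\ v&\text{otherwise.}\end{cases}$$

This map is injective and fixes the nationality entries of $\bar a\bar b$. For each individual $x$ of $\bar a\bar b\bar e$, we find an individual $x'$ of $M'_S$ with the same sign such that

$$v\in P_x\iff\pi(v)\in P_{x'}\qquad\text{for all }v\in W.\tag{1}$$

If $x$ occurs in $\bar a\bar b$, let $x'=\tau x$, the corresponding entry of $\bar a\bar b'$. Then $v\in P_x$ exactly when $\tau(v)\in P_{x'}$. The values $\tau(v)$ and $\pi(v)$ differ only for $v\in U$. In that case they are $y_v$ and $d_v$, and neither is in $P_{x'}$. Thus (1) holds.

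For any other $x$, let $C=\pi(P_x\cap W)$.

- If $x$ is positive, choose $y\in Y\setminus\pi(W)$, and let $x'$ hold the small anchored set $C\cup\{y\}$.
- If $x$ is negative, then $P_x$ is a variant of some $H\in S$. It contains no $y_u$, so $C\subseteq H\cup D$. Let $x'$ hold $(H\setminus\pi(W))\cup C$. This set differs from $H$ only within $\pi(W)$, so it is a variant of $H$, and $x'$ is negative.

In both cases $P_{x'}\cap\pi(W)=C$, which is (1). Since each set has $k$ twins, we can make the map $x\mapsto x'$ injective.

Form $\bar e'$ by applying this map to the individuals of $\bar e$, applying $\pi$ to its nationalities, and keeping its languages. The tuples $\bar a\bar b\bar e$ and $\bar a\bar b'\bar e'$ match. Equalities are preserved by injectivity, $P$ is preserved by (1), and $Q$ is preserved because signs are. Hence $\psi(\bar a,\bar b',\bar e')$ holds, and $M'_S$ satisfies $\varphi$.

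**Step 6: Many worlds share a witness.** Group the $2^h$ choices of $S$ according to the tuple $\bar a_S$ and the set of spoiled members that belong to $S$. There are at most $(2^n+c+l)^k\le2^{3nk}$ tuples, and each tuple determines its at most $c$ spoiled members. So there are at most $2^{3nk+c}\le2^{h/2}$ groups, and some group has at least $2^{h/2}$ elements.

Within this group, all the worlds $M'_S$ have the same individuals and the same $P$. This is because the variants of an unspoiled member are present whether or not it belongs to $S$.

By Sauer's lemma [Sauer, 1972], a collection of more than $\sum_{i\le d}\binom hi$ subsets of an $h$-element set realizes every pattern on some set of more than $d$ elements. Since $\sum_{i\le h/10}\binom hi\le2^{0.47h}$, the sets $S$ in our group realize every pattern on more than $h/10$ members of $\mathcal H$. These members are unspoiled, because membership of the spoiled ones is constant in the group. For each such $H$, the individual $(H,1)$ is negative in $M'_S$ exactly when $H\in S$. Thus $\varphi$ shatters more than $h/10$ individuals, and Lemma 1 completes the proof. •

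Combining these bounds locates the threshold.

**Theorem 6** *Let $n^\gamma\le c\le n^{2-\gamma}$ for a constant $\gamma>0$, and let $k=k(n)\ge1$. The following are equivalent.*

*(i) Some sequence of $\exists\forall\exists$ approximations with at most $k$ quantifiers is feasibly learnable.*

*(ii) Some sequence of $\forall\exists$ approximations with at most $k$ quantifiers is polynomial-time learnable.*

*(iii) $k=\Omega(\sqrt c)$.*

*If (i) is restricted to the pattern $\forall\exists$, the equivalence holds for every polynomially bounded $c\ge n^\gamma$.*

**Proof:** Suppose $k\ge\alpha\sqrt c$ for a rational $\alpha>0$ and all large $n$. Take $r=\lfloor\alpha\sqrt c\rfloor-3$ in Theorem 3. Then $t$ is bounded and $s$ is polynomial, which gives (ii). Clearly (ii) implies (i).

If (iii) fails, then $k/\sqrt c\to0$ along a subsequence. By Bertrand's postulate there is a prime $q=\Theta(\sqrt c)$ with $q^2\le\lfloor c/2\rfloor$. Theorem 1 gives

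$$T_{7k}(\lfloor c/2\rfloor)\ge q^{q/(7k)}=c^{\Omega(\sqrt c/k)},$$

which is superpolynomial in $n$ on the subsequence. Since $c\le n^{2-\gamma}$, all the hypotheses of Theorem 5 eventually hold there, so (i) fails. For the last assertion, use Theorem 4 in place of Theorem 5. •

### 4.3 Results on the Remaining Patterns

The only other patterns that do not contain $\forall\exists\forall$ are $\exists$, $\forall$ and $\exists\forall$.

**Theorem 7** *(i) Every $\exists$ approximation $\varphi$ with $k$ quantifiers has $m(\varphi)\ge(2^n-k)/2$.*

*(ii) Every $\exists\forall$ approximation $\varphi$ with at most $c$ quantifiers has $m(\varphi)\ge(2^n-c(c+1))/2$.*

*(iii) Some $\forall$ approximation with $c+\lceil\sqrt{2c}\rceil+2$ quantifiers is polynomial-time learnable.*

**Proof:** For (i), take a witness in the world where $P$ and $Q$ are empty. The signs of all individuals outside the witness may be changed freely.

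For (ii), we may assume $c(c+1)<2^n$. Let $M$ have $c$ negative individuals with no nationality and, for each $y\in N$, $c$ positive individuals holding only $y$. It satisfies $\succ_R$, so it has a witness $\bar a$. Extend it to $2^n$ individuals by adding people with no nationality and arbitrary signs.

Suppose an assignment to the universal block contains an added individual. Then it and $\bar a$ together have fewer than $c$ nationality entries, so they omit some $y$. Replace the added positive individuals by unused holders of $y$ in $M$, and the added negative ones by unused negative individuals of $M$. The resulting tuple lies in $M$ and matches the original. Hence $\bar a$ is still a witness, and the added individuals are shattered.

For (iii), take $\succ_\subseteq^r$ with $r=\lceil\sqrt{2c}\rceil$. Replace $\exists y\,\theta(y)$ by the statement that, for all pairwise distinct $y_1,\ldots,y_c$, one of $\theta(y_1),\ldots,\theta(y_c)$ holds. The two are equivalent because $|N|=c$, so Theorem 3 applies. •

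### 4.4 A Summary of Learnability Results

| *Pattern* | *Quantifiers needed for feasible learning* | *Quantifiers sufficient for polynomial time and $O(cl)$ examples* |
|---|---|---|
| $\exists$ | exponentially many | – |
| $\forall$, $\exists\forall$ | more than $c$ | $c+\lceil\sqrt{2c}\rceil+2$ |
| $\forall\exists$, $\exists\forall\exists$ | $\Omega(\sqrt c)$ | $\lceil\sqrt{2c}\rceil+3$ |
| containing $\forall\exists\forall$ | at most 4 | 4 |

Table 1: Approximations of $\succ_R$, for $n^\gamma\le c\le n^{2-\gamma}$ and fixed $\epsilon,\delta$.

Two features of Table 1 stand out. First, putting an existential block in front of $\forall$ or $\forall\exists$ does not change the order of the threshold. Second, requiring polynomial time does not change it either.

## 5 Discussion

### 5.1 The Number of Examples Below the Threshold

Under the hypotheses of Theorem 5, and for $k\ge4$, the best $\exists\forall\exists$ approximation with $k$ quantifiers needs between

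$$\tfrac1{20}\min\{T_{7k}(\lfloor c/2\rfloor),\lfloor2^{n/2}\rfloor\}\qquad\text{and}\qquad100\,l\,T_{k-3}(c)$$

examples. Both bounds are values of the same extremal function, at arguments that differ by constant factors.

It is known that $T_r(c)\ge2^{\Omega(c/r^2)}$ [Erdős *et al.*, 1985]. Hence, for polynomially bounded $c\ge n^\gamma$, every $\exists\forall\exists$ approximation with a constant number of quantifiers needs $2^{\Omega(\min\{c,n\})}$ examples. The exponential failure of $\succ_\subseteq$ is thus shared by all such sentences. At the other end, $T_r(c)=c$ whenever $c<(r+1)^2$ [Hu and Zhang, 2026]. By Theorem 3(i), $r=\lfloor\sqrt c\rfloor$ already gives $O(cl)$ examples if running time is ignored.

### 5.2 Limits of the Results

The restriction on vocabulary is necessary. Suppose $c\le n$, there is one language, and a sentence may read the bits of an individual's name, indexed by nationalities. One existential individual variable could then encode the relation $R$, and $\succ_R$ itself would have a short $\exists\forall\exists$ form.

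The condition $c\le n^{2-\gamma}$ is used only to fit the worlds of Theorem 5 into $2^n$ individuals. We do not know whether the threshold for $\exists\forall\exists$ remains $\sqrt c$ for larger $c$. We also leave open the trade-off among the lengths of the three blocks.

## 6 Conclusions

This paper measured how many quantifiers are needed to retain the learning power of $\succ_R$. Four suffice when they are in the right order. In the order used by Russell's approximation, a number proportional to $\sqrt c$ is necessary and sufficient in the range studied, and a leading existential block does not lower this order of growth. The lower bound of Mahadevan and Tadepalli is therefore one instance of a limitation on a whole class of sentences.

## 7 Appendix

### 7.1 Representation by Polynomials

The covering step below adapts the device of splitting a set into small pieces, used for cover-free families in [Erdős *et al.*, 1985, Füredi, 1996].

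**Proof of Lemma 3:** Let $t=\lceil2c/r^2\rceil$. If either family is empty, a constant polynomial works. If $r=1$, the families are disjoint and $t\ge c$, so interpolation works. Assume that $r\ge2$ and both families are nonempty.

Let $\Phi(A)$ have one coordinate for each set $E$ of at most $t$ points, equal to 1 if $E\subseteq A$ and 0 otherwise. If no separating polynomial exists, the convex hulls of $\Phi(\mathcal A)$ and $\Phi(\mathcal B)$ intersect. There are then distributions of $A\in\mathcal A$ and $B\in\mathcal B$ with

$$\Pr[E\subseteq A]=\Pr[E\subseteq B]\qquad\text{whenever }|E|\le t.\tag{2}$$

Let $p_y=\Pr[y\in A]$ and $j=\lceil r/2\rceil$. For independent $A,B_1,\ldots,B_j$, the expected size of $A\setminus(B_1\cup\cdots\cup B_j)$ is

$$\sum_y p_y(1-p_y)^j\le\frac c{ej}\le t(r-j).$$

The last step uses $j(r-j)\ge2r^2/9$ and $2e/9>1/2$. Fix an outcome of positive probability in which the size is at most $t(r-j)$. Split the uncovered part of $A$ into at most $r-j$ pieces of size at most $t$. By (2), each piece lies in a member of $\mathcal B$. Thus $r$ members of $\mathcal B$ cover $A$, a contradiction.

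If $r^2\ge2c$, then $t=1$, so every partition of an $r$-cover-free family into two parts is separated by an affine function. Its indicator vectors are therefore affinely independent in $\mathbb R^c$, and there are at most $c+1$ of them. •

### 7.2 The Learning Algorithm

**Proof of Theorem 3:** For (i), fix a language $z$. Each world satisfying $\succ_\subseteq^r$ defines a partial Boolean function on inputs $\langle x,P_x\rangle$, indicating whether $z\in Q_x$. Suppose these functions realize all labelings of two or more inputs. By labeling one input positive and the rest negative, we see that their nationality sets are distinct and $r$-cover-free. Hence this class has VC dimension at most $T_r(c)$.

For a class of partial functions of VC dimension $d$, the one-inclusion predictor has expected error at most $d/(m+1)$ after $m$ examples from any realizable distribution [Haussler *et al.*, 1994, Alon *et al.*, 2021]. Apply it to each language with $m=100\,l\,T_r(c)$. The expected total error is at most $1/100$, and Markov's inequality gives (i).

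For (ii), we use the algorithm in Figure 1, where $\Phi$ is the map to $\mathbb R^s$ defined above.

> **Function** BuildThresholdMap (**input:** $\epsilon,\delta,n,r$);
> Let $K:=ls$ and $b:=\lceil\frac1\epsilon(\ln4+\frac1K\ln\frac1\delta)\rceil$
> Collect $2K$ blocks of $b$ examples each
> For each $z\in L$ do
> &emsp;Let $v_z$ be the shortest vector such that, on every example,
> &emsp;&emsp;$v_z\cdot\Phi(P_x)\ge1$ if $z\in Q_x$, and $v_z\cdot\Phi(P_x)\le-1$ otherwise
> End;
> Output the function $\langle x,P_x\rangle\mapsto\{z:v_z\cdot\Phi(P_x)>0\}$
> **End** BuildThresholdMap

Figure 1: A learning algorithm for $\succ_\subseteq^r$

By Lemma 3 and scaling, the constraints on $v_z$ are feasible. The shortest solution is unique, and convex quadratic programming finds it in polynomial time [Kozlov *et al.*, 1979].

We bound the error by the stable compression argument of [Bousquet *et al.*, 2020]. By the optimality conditions, $v_z$ is a nonnegative combination of the signed vectors $\pm\Phi(P_x)$ of tight constraints. By Carathéodory's theorem for cones, at most $s$ of them are needed. Hence $v_z$ remains optimal for every subsample containing these examples. The whole output is therefore also the output on some $K$ of the $2K$ blocks.

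Fix a choice of $K$ blocks. If the function computed from them has error above $\epsilon$, it agrees with the other $Kb$ examples with probability at most $e^{-\epsilon Kb}$. The actual output agrees with all the examples. So its error exceeds $\epsilon$ with probability at most $\binom{2K}{K}e^{-\epsilon Kb}\le\delta$. The number of examples is $2Kb=O\big(\frac1\epsilon(ls+\ln\frac1\delta)\big)$. •
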